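# Rigidity of the Lambert Penalty: Finitely Many Stationary Fits for Every Data Set

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonconvex sparse regression can have several solutions. With MCP or SCAD it can have a continuum of them, even when the design has full rank. We show that the Lambert penalty excludes this degeneracy. For every semialgebraic loss, the coefficients below the identity cutoff take only finitely many values across all stationary points. The same holds for logistic, Poisson, multinomial, and Cox likelihoods, including those with a ReLU network as predictor. No genericity is required of the data or the penalty level. In contrast, every weakly convex penalty whose derivative has a strictly decreasing algebraic piece has a continuum of global minimizers for some strongly convex semialgebraic loss. As an application, the fitted values of Lambert coordinate descent converge for every standardized design and every update order that revisits each coordinate. The proof combines Ax's transcendence theorem with a symplectic dimension bound.

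## 1 Introduction

A penalized regression is easiest to interpret when its solutions are isolated. If they form a continuum, coefficients can be traded against one another without changing the criterion, and an algorithm can keep drifting while its optimality residual tends to zero. Many convergence theorems therefore assume that the stationary set is finite (for example, Schifano et al., 2010).

This assumption can fail for SCAD and MCP (Fan and Li, 2001; Zhang, 2010). Take two standardized predictors with correlation $2/3$ and marginal scores $3\lambda$. Under MCP with $\gamma=3$, every nonnegative vector with $b_1+b_2=3\lambda$ is a global minimizer. Such cases are usually removed by assuming that the data are generic. That argument says nothing about a given binary response or a given population criterion. It also cannot remove symmetries that a model has for all data.

Yüzbaşı (2026) derived the Lambert penalty from a bound on how fast shrinkage may be released. Its scalar rule is logarithmic, whereas those of MCP and SCAD are piecewise linear. That paper attaches no particular significance to the special function involved, and its general result on convergence of iterates assumes finitely many stationary points. These two features suggest a question: does the logarithm itself force finiteness, and could an algebraic rule do the same?

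We show that it does and that an algebraic rule cannot. The argument treats each exponential in the stationarity equations as a free variable, which makes the equations semialgebraic. Because they arise from a gradient, their solution set is too small to contain an arc on which the exponentials take their true values. A sign condition is essential. The Lambert penalty, although concave at its main shape, contributes with the same sign as a convex log-partition function.

Section 2 defines the criterion, and Section 3 reviews related results. Section 4 gives the finiteness theorem, Section 5 the converse for algebraic rules, and Section 6 the consequence for coordinate descent. All proofs are in the supplementary material.

## 2 The Lambert criterion and its stationary points

Fix a penalty level $\lambda>0$ and a shape $c\ge1$, and write $a=e^c\lambda$ for the identity cutoff. The Lambert penalty is determined by $p_\lambda(0)=0$, by $p_\lambda'(t)=0$ for $t\ge a$, and by

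$$
t=\frac{\lambda}{c}\,we^w,\qquad p_\lambda'(t)=\lambda e^w-t,\qquad 0\le w\le c. \tag{1}
$$

Equation (1) parametrizes the transition $0\le t\le a$. The main penalty of Yüzbaşı (2026) has $c=1$. That paper shows that $b\mapsto(z-b)^2/2+p_\lambda(|b|)$ is $1/2$-strongly convex, with minimizer

$$
T_\lambda(z)=z\min\{1,\;c^{-1}\log_+(|z|/\lambda)\}.
$$

For a possibly empty set $\mathcal P\subset\{1,\dots,p\}$ of penalized coordinates, we study

$$
Q(b)=L(b)+\sum_{j\in\mathcal P}p_\lambda(|b_j|),\qquad L(b)=F(b)+A(\eta(b)). \tag{2}
$$

### 2.1 A class of losses

A set is semialgebraic if it is a finite Boolean combination of polynomial inequalities. A function is semialgebraic if its graph is. Let $\partial$ denote the Clarke subdifferential. We assume:

- **(L1)** $F:\mathbb R^p\to\mathbb R\cup\{\infty\}$ is proper, lower semicontinuous, and definable in an o-minimal structure, and the graph of $\partial F$ is semialgebraic.
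- **(L2)** $\eta:\mathbb R^p\to\mathbb R^N$ is locally Lipschitz and semialgebraic.
- **(L3)** $A:\mathbb R^N\to\mathbb R$ is $C^2$ with positive definite Hessian, and $m(\nu)=\nabla A(\log\nu)$ is semialgebraic on $(0,\infty)^N$.

Logarithms and exponentials of vectors act coordinatewise. We allow $N=0$, in which case $L=F$.

Every proper lower semicontinuous semialgebraic function satisfies (L1). Examples are the squared, quantile, Huber, hinge, and matrix-factorization losses, with any closed semialgebraic constraints. The Student $t$ and Gaussian graphical negative log-likelihoods also qualify, since their gradients are rational.

Condition (L3) holds for positively weighted sums of terms $e^{\theta_i}$ and $\log(1+\sum_{i\in R}e^{\theta_i})$ that use disjoint groups of coordinates covering $\{1,\dots,N\}$. This gives Poisson, logistic, and multinomial regression. It gives Cox regression when $\eta$ lists the predictor differences between each failing subject and the other subjects at risk. By (L2), the linear predictor may be replaced by a ReLU network.

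### 2.2 Stationarity and the profile of a fit

Let $D(t)=\{\operatorname{sign}(t)p_\lambda'(|t|)\}$ for $t\ne0$, and let $D(0)=[-\lambda,\lambda]$. A point $b$ with $F(b)<\infty$ is *stationary* if

$$
g+\sum_{i=1}^N\frac{\partial A}{\partial\theta_i}(\eta(b))\,h_i+q=0 \tag{3}
$$

for some $g\in\partial F(b)$, $h_i\in\partial\eta_i(b)$, and $q$ with $q_j\in D(b_j)$ on $\mathcal P$ and $q_j=0$ elsewhere. Equation (3) holds at every local minimizer, by the sum and chain rules (Clarke, 1983). For least squares it is the usual KKT system.

A coefficient beyond the cutoff is locally unpenalized, so the penalty cannot determine it. We therefore define the clipped vector

$$
\bar b_j=\max\{-a,\min(b_j,a)\},\qquad j\in\mathcal P,
$$

and call $(\bar b,\eta(b))$ the *profile* of $b$. It records the selected variables, their signs, every partially shrunk coefficient, and the predictors entering $A$.

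## 3 Related results

The general finiteness theorems known to us require genericity. Drusvyatskiy et al. (2016) show that a semialgebraic function has finitely many critical points after almost every linear perturbation. Cox (2020) proves almost sure uniqueness of global minimizers in nonconvex penalized regression. Zhang (2010) constructs the main MCP branch for almost every data set. Bottman et al. (2023) ask which regularizers make a network loss a Morse function. Generic results can give uniqueness or nondegeneracy, which we do not claim. Our gain is that one fixed penalty gives finiteness with no exceptional data.

For least squares with the bridge penalty, Chen et al. (2010) obtain finitely many local minimizers for all data by counting sign patterns. Proposition 1 below shows that a pattern does not determine a Lambert minimizer. Fewnomial theory (Khovanskii, 1991) bounds the number of connected components of a stationary set, but does not show that they are points. The method of Attouch et al. (2013) proves convergence without isolated solutions. It needs a compactness condition and a relative-error bound, and unrestricted update orders need not supply the latter.

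Our main tool is the theorem of Ax (1971). Finiteness of the modes of a Gaussian mixture, left open by Améndola et al. (2020), is a question of a similar kind. We recall a recent application of Ax's theorem to it, although we cannot supply the reference, and we do not claim the idea of applying that theorem to an arc of critical points. In the mixture problem the exponents are rational functions of their exponentials, so a direct count suffices. No such elimination is available for Equation (2). We replace it with a bound derived from the classical isotropy of gradient graphs.

Table 1 compares Lambert with penalties reviewed by Yüzbaşı (2026). Its entries are justified in Supplementary Section S2.6.

**Table 1.** Size of the stationary set in the worst case over data.

| Penalty | Strongly convex semialgebraic loss | Full-rank Poisson regression |
|---|---|---|
| Lambert | Finite | Finite |
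| Minimax logarithmic concave (MLCP) | Finite | Finite |
| MCP, SCAD | Continuum | Finite |
| Logarithmic, arctangent, transformed $L_1$ | Continuum | Finite |
| Exponential | Finite | Continuum |

## 4 Finiteness guarantees

**Theorem 1 (Finitely many stationary profiles).** *Assume (L1)–(L3). For every $\lambda>0$, $c\ge1$, and $\mathcal P$, the profile $(\bar b,\eta(b))$ takes only finitely many values over the stationary points of $Q$.*

Theorem 1 is proved in Supplementary Section S2.1.

The loss need not be convex, smooth, or coercive, and saddle points are included. For example, consider a ReLU network of any architecture with squared or cross-entropy loss and all parameters penalized. It has finitely many stationary points in the cube $[-a,a]^p$. The restriction to profiles cannot be dropped: when $L=0$, every vector with all coordinates beyond the cutoff is stationary.

**Corollary 1 (Fits and paths).** *Under (L1)–(L3), the following hold.*

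*(a) If $F$ is convex, $\eta$ is affine, and $L$ is strictly convex, then $Q$ has finitely many stationary points.*

*(b) Let $L(b)=\|y-Xb\|_2^2/(2n)$, with all coordinates penalized. For every $X$ and $y$, there are at most $2^{p(p-1)/2}(Cp)^p$ stationary fitted vectors $Xb$, where $C$ is an absolute constant.*

*(c) As $\lambda$ ranges over $(0,\infty)$, the pairs formed by $\lambda$ and a stationary profile make up finitely many points and finitely many graphs of analytic functions of $\lambda$.*

*(d) Logistic and Poisson regressions with a full-column-rank design have finitely many stationary points under MCP or SCAD as well.*

Corollary 1 is proved in Supplementary Section S2.2.

By part (a), the finiteness hypothesis in Theorem 2 of Yüzbaşı (2026) holds for every design of full column rank. Part (b) also covers $p>n$. The next result shows that finiteness cannot be improved to uniqueness, even after the signs and shrinkage regimes are fixed.

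**Proposition 1 (Multiplicity within the transition).** *Let $c=1$, let $p$ be even, and let $1/2<\rho<1$. There is a standardized least-squares problem, with smallest Gram eigenvalue $1-\rho$, that has at least $2^{p/2}$ global minimizers, all in $(0,e\lambda)^p$.*

Proposition 1 is proved in Supplementary Section S2.3. It also shows that the eigenvalue threshold $1/2$ in the uniqueness theorem of Yüzbaşı (2026) is sharp.

## 5 Algebraic shrinkage rules

A continuous shrinkage rule inverts $t\mapsto t+P'(t)$, where $P$ is its penalty. The rule is therefore piecewise algebraic exactly when $P'$ is. The penalty itself may still be transcendental, as the logarithmic and arctangent penalties are.

**Theorem 2 (Algebraic rules admit continua).** *Suppose that $b\mapsto P(|b|)+\kappa b^2/2$ is convex for some $\kappa>0$. Suppose also that $P'$ exists, is semialgebraic, and is strictly decreasing on some open interval in $(0,\infty)$. Then, for some $p$, there is a strongly convex semialgebraic loss $L:\mathbb R^p\to\mathbb R$ with Lipschitz gradient such that $L(b)+\sum_jP(|b_j|)$ has a continuum of global minimizers.*

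Theorem 2 is proved in Supplementary Section S2.4.

By Corollary 1(a), the same loss has finitely many stationary points under the Lambert penalty. The guarantee is thus lost if the Lambert rule is replaced by any Lipschitz polynomial spline with an identity tail, however close the approximation. The loss in Theorem 2 is constructed for the penalty and need not be quadratic.

## 6 Coordinate updates in arbitrary order

Return to least squares with all coordinates penalized and $X_j^{\mathsf T}X_j/n=1$. An exact update of coordinate $j$ is

$$
b_j\leftarrow T_\lambda\{b_j+X_j^{\mathsf T}(y-Xb)/n\}.
$$

**Theorem 3 (Convergence of the fit).** *For every such $X$, every $y$, and every starting vector, apply exact updates in any order that visits each coordinate infinitely often. There is a stationary point $b^*$ such that the iterates satisfy $Xb^k\to Xb^*$ and $\bar b^k\to\bar b^*$. If $X$ has full column rank, then $b^k\to b^*$.*

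Theorem 3 is proved in Supplementary Section S2.5.

For fitted values, selected variables, and partially shrunk coefficients, this removes three conditions from the convergence theorem of Yüzbaşı (2026): cyclic order, bounded iterates, and a finite stationary set. The gaps between visits to a coordinate may be unbounded, as in active-set schedules.

## 7 Discussion and limitations

Theorem 1 shows that the exact form of the transition matters. Penalties with nearly identical graphs can differ on whether a continuum of solutions is possible. Transcendence alone is not enough, since the exponential penalty can cancel a Poisson likelihood. Nor is Lambert the only penalty with the required sign, as MLCP shows.

The results are exact but largely qualitative. An isolated solution can be poorly conditioned, and Theorem 3 gives neither a rate nor global optimality. For rank-deficient designs it does not assert convergence of coefficients beyond the cutoff. The counts in Proposition 1 and Corollary 1(b) do not match. Probit models and networks with sigmoidal hidden units lie outside (L1)–(L3).

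## 8 Conclusion

The logarithmic transition gives the Lambert penalty a guarantee that algebraic nonconvex rules lack. For every data set, and for a class of losses covering many standard regression models, it leaves only finitely many stationary profiles. For full-rank least squares, finiteness of the stationary set no longer has to be assumed.

---

# Supplementary material

## S1 Exponential points on semialgebraic sets

A *Nash manifold* is a semialgebraic, embedded, real-analytic submanifold of Euclidean space. A *Nash function* is semialgebraic and analytic. We use five published results.

**(R1)** Let $u_1,\dots,u_r$, with $r\ge1$, be real-analytic functions on an interval. If no nontrivial rational linear combination of them is constant, then $\mathbb R(u_1,\dots,u_r,e^{u_1},\dots,e^{u_r})$ has transcendence degree at least $r+1$ over $\mathbb R$ (Ax, 1971, Theorem 3).

**(R2)** Every semialgebraic set is a finite union of connected Nash manifolds. A nowhere dense semialgebraic subset of a Nash manifold has smaller dimension. A semialgebraic null set in $\mathbb R^k$ lies in the zero set of a nonzero polynomial (Bochnak et al., 1998, Chapter 2).

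**(R3)** Every set obtained from semialgebraic sets and the exponential function by Boolean operations and projections has a finite decomposition into analytic cells. In particular, it is a finite union of connected analytic manifolds (van den Dries and Miller, 1994).

**(R4)** Let $f$ be lower semicontinuous and definable in an o-minimal structure. Its domain has a finite partition into $C^2$ submanifolds on each of which $f$ is $C^2$. At every point, each Clarke subgradient agrees on the tangent space of that submanifold with the differential of the restriction of $f$ (Bolte et al., 2007).

**(R5)** The common real zero set of polynomials of degree at most two in $w_1,\dots,w_k,e^{w_1},\dots,e^{w_k}$ has at most $2^{k(k-1)/2}(C_0k)^k$ connected components, where $C_0$ is absolute (Khovanskii, 1991; Gabrielov and Vorobjov, 2004).

We also use an elementary *covering observation*. If finitely many locally closed sets cover a manifold, their interiors have dense union. This holds because a locally closed set has nowhere dense boundary. In particular, an arc covered by finitely many submanifolds has a subarc inside one of them.

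**Lemma S1.** *Let $\mathcal S\subset\mathbb R^d$ be semialgebraic, with coordinates that include $u\in\mathbb R^M$ and $v\in(0,\infty)^M$. Let $J(x)$ be a symmetric positive definite matrix for each $x\in\mathcal S$. Suppose that*

$$
\sum_{i,k}J_{ik}\,d\log v_i\wedge du_k=0 \tag{S1}
$$

*on every Nash manifold contained in $\mathcal S$. Then $u$ takes finitely many values on $\mathcal E=\{x\in\mathcal S:v=e^u\}$.*

*Proof.* Suppose otherwise. By (R3), $u$ is nonconstant on a connected analytic manifold in $\mathcal E$. Hence $u$ is nonconstant along an analytic arc $\gamma$ in $\mathcal E$, and by analyticity along every subarc.

By (R2) and the covering observation, some connected Nash manifold $\mathcal N\subset\mathcal S$ contains a subarc. Choose one of least dimension and restrict $\gamma$ to that subarc.

Any Nash function on $\mathcal N$ that is constant along $\gamma$ is constant on $\mathcal N$. Otherwise its level set would be nowhere dense in $\mathcal N$. That set would be a finite union of Nash manifolds of smaller dimension, one of which would contain a subarc.

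Define

$$
\Lambda=\{\ell\in\mathbb Z^M:\ell^{\mathsf T}u\text{ is constant along }\gamma\},\qquad V=\Lambda^\perp\subset\mathbb R^M,\qquad r=\dim V.
$$

Then $r\ge1$, and $r$ is the rational dimension of the span of the functions $u_i\circ\gamma$ modulo constants.

For $\ell\in\Lambda$, the Nash functions $\ell^{\mathsf T}u$ and $\prod_iv_i^{\ell_i}$ are constant along $\gamma$, hence on $\mathcal N$. At each $x\in\mathcal N$, the map $(du,d\log v)$ therefore sends the tangent space onto a subspace $W_x\subset V\times V$.

Consider on $V\times V$ the alternating form

$$
\big((\alpha,\xi),(\alpha',\xi')\big)\longmapsto \xi^{\mathsf T}J(x)\alpha'-\xi'^{\mathsf T}J(x)\alpha .
$$

It is nondegenerate because $J(x)$ is positive definite on $V$. By Equation (S1), it vanishes on $W_x$. Thus $W_x$ lies in its own orthogonal complement, and $\dim W_x\le r$.

The map $(u,v)$ consequently has rank at most $r$ throughout $\mathcal N$. By Sard's theorem, any $r+1$ of its coordinates map $\mathcal N$ onto a semialgebraic null set. By (R2), they satisfy a nonzero polynomial relation. The field generated by $u\circ\gamma$ and $e^{u\circ\gamma}$ thus has transcendence degree at most $r$. This contradicts (R1), applied to $r$ of the $u_i\circ\gamma$ that are rationally independent modulo constants. ∎

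## S2 Proofs of the main results

### S2.1 Proof of Theorem 1

Fix the sign of each penalized coordinate and whether it is zero, in the transition $0<|b_j|<a$, or in the tail $|b_j|\ge a$. There are finitely many such patterns. Let $I$ be the set of transition coordinates, with signs $s_j$.

Let $\mathcal S$ consist of all tuples $(b,q,g,h_1,\dots,h_N,\theta,\nu,w,\zeta)$, with $\nu\in(0,\infty)^N$, $w\in\mathbb R^I$, and $\zeta\in(0,\infty)^I$, that satisfy

$$
g\in\partial F(b),\qquad h_i\in\partial\eta_i(b),\qquad \theta=\eta(b),\qquad g+\sum_i m_i(\nu)h_i+q=0, \tag{S2}
$$

$$
b_j=\frac{s_j\lambda}{c}w_j\zeta_j,\qquad q_j=s_j\lambda\zeta_j-b_j\qquad(j\in I). \tag{S3}
$$

We also require $b_j=0$ on zero coordinates and $q_j=0$ on tail and unpenalized coordinates.

The set $\mathcal S$ is semialgebraic by (L1)–(L3). By Equations (1) and (3), every stationary point with this pattern lifts to a point of $\mathcal S$ with $\zeta=e^w$ and $\nu=e^\theta$. Its profile is determined by $(w,\theta)$. It therefore suffices to verify Equation (S1) for $u=(w,\theta)$ and $v=(\zeta,\nu)$.

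Let $\mathcal N\subset\mathcal S$ be a Nash manifold. Apply (R4) to $F,\eta_1,\dots,\eta_N$ and pull the partitions back to $\mathcal N$ through the coordinate map $b$. By the covering observation, there is a dense open subset of $\mathcal N$ on which $b$ stays locally in one piece of each partition. On that subset, $F\circ b$ is $C^2$ and

$$
g^{\mathsf T}db=d(F\circ b),\qquad h_i^{\mathsf T}db=d\theta_i .
$$

Pairing the last equality in Equation (S2) with $db$ gives

$$
d(F\circ b)+\sum_im_i(\nu)\,d\theta_i+\sum_jq_j\,db_j=0.
$$

Taking exterior derivatives yields

$$
\sum_idm_i\wedge d\theta_i+\sum_jdq_j\wedge db_j=0. \tag{S4}
$$

By continuity, Equation (S4) holds on all of $\mathcal N$.

For $j\notin I$, either $b_j$ or $q_j$ vanishes identically, so the $j$th term is zero. For $j\in I$, Equation (S3) gives

$$
dq_j\wedge db_j=s_j\lambda\,d\zeta_j\wedge db_j=\frac{\lambda^2\zeta_j^2}{c}\,d\log\zeta_j\wedge dw_j. \tag{S5}
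$$

Finally, $dm=\nabla^2A(\log\nu)\,d\log\nu$. Equation (S4) is thus Equation (S1) with

$$
J=\begin{pmatrix}\operatorname{diag}(\lambda^2\zeta_j^2/c)&0\\0&\nabla^2A(\log\nu)\end{pmatrix}.
$$

This matrix is positive definite, and Lemma S1 completes the proof. ∎

### S2.2 Proof of Corollary 1

(a) Let $b$ and $b'$ be stationary with $\bar b=\bar b'$, and let $q,q'$ be their vectors in Equation (3). For each $j$, either $b_j=b_j'$ or $q_j=q_j'=0$. Hence $(q-q')^{\mathsf T}(b-b')=0$. Since $-q\in\partial L(b)$ and $-q'\in\partial L(b')$, strict convexity gives $b=b'$. Theorem 1 now gives finiteness.

(b) Choose the tail set $B$, the transition set $I$, and the signs on $I$. There are $4^p$ choices. Let $\Pi_B$ project onto the orthogonal complement of the columns of $X_B$.

Stationarity on $B$ gives $y-Xb=\Pi_B(y-X_Ib_I)$. Thus $b_I$ determines the fit, and it is stationary for the design $\Pi_BX_I$ and response $\Pi_By$. In the variables $w$ of Equation (1), the stationarity equations of this reduced problem have degree at most two in $(w,e^w)$.

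By Theorem 1, these equations have finitely many solutions in the open cube $(0,c)^I$. Each is therefore a connected component of their zero set. Apply (R5) and sum over the $4^p$ choices, counting at most one fit when $I$ is empty.

(c) The set in question has the form required by (R3), and its fibers over $\lambda$ are finite. In an analytic cell decomposition with $\lambda$ as first coordinate, every cell is therefore a point or a graph over an interval.

(d) Include the semialgebraic penalty in $F$, and take $\mathcal P=\varnothing$ and $\eta(b)=Xb$. Theorem 1 gives finitely many values of $Xb$, hence of $b$. ∎

### S2.3 Proof of Proposition 1

By scaling, take $\lambda=1$ and write $T=T_1$. Consider two standardized predictors with correlation $\rho$ and a common marginal score $g>0$. Up to a constant, the loss is

$$
\frac{1+\rho}{4}(b_1+b_2)^2+\frac{1-\rho}{4}(b_1-b_2)^2-g(b_1+b_2).
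$$

Every global minimizer is nonnegative. Indeed, a vector with opposite signs is improved by $(b_1+b_2,0)$, and a nonzero nonpositive vector is improved by its negative. Stationarity means $b_1=T(g-\rho b_2)$ and $b_2=T(g-\rho b_1)$.

Put

$$
z_0=e^{1/\rho-1}\in(1,e),\qquad t_0=z_0\log z_0,\qquad g_0=z_0+\rho t_0 .
$$

At $g=g_0$, the nonincreasing map $t\mapsto T(g_0-\rho t)$ has the unique fixed point $t_0$.

Suppose that a stationary point at $g_0$ has $b_1>b_2\ge0$. Monotonicity forces $b_2<t_0$, so $b_2=x\log x$ for some $x\in[1,z_0)$, and $g_0-\rho b_1\le x$. Let

$$
z=g_0-\rho b_2=z_0+\rho(t_0-b_2).
$$

Since $\rho(1+\log s)<1$ for $s<z_0$, we have $z_0<z<2z_0-x$. Also $b_1=T(z)\le z\log z$. Concavity of the logarithm then gives

$$
z-x\le\rho(b_1-b_2)\le\rho\int_x^z(1+\log s)\,ds\le\rho(z-x)\Big(1+\log\frac{x+z}{2}\Big)<z-x,
$$

a contradiction. Hence $(t_0,t_0)$ is the unique global minimizer at $g_0$.

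For $g$ slightly above $g_0$, coercivity places all global minimizers near $(t_0,t_0)$, and so inside $(0,e)^2$. The unique symmetric stationary point now has $w>1/\rho-1$. Its Hessian has the eigenvalue $1/(1+w)-\rho<0$, so it is not a minimizer. The global minimizers therefore come in distinct swapped pairs. Taking $p/2$ mutually orthogonal copies of this design proves the claim. ∎

### S2.4 Proof of Theorem 2

Choose a compact interval $U\subset(0,\infty)$ with nonempty interior, near which $P'$ is a Nash function and $P''\le-\epsilon$ for some $\epsilon>0$.

*Step 1: an algebraic arc on which the total penalty is polynomial.* This step is the classical trace argument behind Abel's theorem (Miranda, 1995, Chapter VIII).

Let $\mathcal C$ be the compact Riemann surface of the algebraic function $P'$. Complex conjugation acts on $\mathcal C$, and $U$ embeds in its real locus with $t$ as a local coordinate. Let $E$ be the sum of the distinct poles of the meromorphic differential $P'(t)\,dt$. This divisor is invariant under conjugation and avoids $U$.

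Choose distinct interior points $t_1,\dots,t_p$ of $U$, with $p>\operatorname{genus}(\mathcal C)+\deg E$. The Riemann–Roch space of $\sum_jt_j-E$ has dimension at least two and is invariant under conjugation. It therefore contains a nonconstant real function $f$. Discard those $t_j$ that are not poles of $f$, and let $p$ be the number remaining.

The function $h=1/f$ has degree $p$, has simple zeros at the $t_j$, and is infinite on $E$. For small $s$, the fiber $h^{-1}(s)$ consists of points $\gamma_j(s)$ near $t_j$. On a small compact real interval around zero, the $\gamma_j$ are injective Nash functions with values in $U$.

The trace $\sum_jP'(\gamma_j(s))\gamma_j'(s)\,ds$ extends to a meromorphic differential on the Riemann sphere. It is holomorphic outside $h(E)\subset\{\infty\}$, so it equals a polynomial times $ds$. Hence $\sum_jP(\gamma_j(s))$ is a polynomial in $s$.

*Step 2: the loss.* Define $\varphi(t)=-P(t)-\epsilon t^2/2$ on $U$. Extend it to a $C^1$ function on $\mathbb R$ with $\varphi''=\kappa$ outside $U$. Then $\varphi$ is convex and $\varphi'$ is $\kappa$-Lipschitz. Moreover,

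$$
\varphi(t)+\epsilon t^2/2+P(|t|)\ge0,\qquad\text{with equality on }U. \tag{S6}
$$

To verify Equation (S6), note that on each half-line outside $U$ its left side is convex and vanishes to first order at the endpoint.

Put $\Phi(b)=\sum_j\varphi(b_j)$ and

$$
R_s(b)=\Phi(\gamma(s))+\nabla\Phi(\gamma(s))^{\mathsf T}(b-\gamma(s))+\frac\kappa2\|b-\gamma(s)\|_2^2 .
$$

Then $R_s\ge\Phi$, with equality at $\gamma(s)$. By Step 1, $R_s(b)$ is semialgebraic in $(s,b)$.

Let $H=(\min_sR_s)^{**}$ be the convex envelope. It is semialgebraic by the Tarski–Seidenberg theorem. Its conjugate $\max_sR_s^*$ is strongly convex, so $\nabla H$ is Lipschitz. Since $\Phi$ is convex, $H\ge\Phi$, with equality along $\gamma$.

Set $L(b)=H(b)+\epsilon\|b\|_2^2/2$. By Equation (S6), $L(b)+\sum_jP(|b_j|)$ is nonnegative and vanishes along $\gamma$. ∎

### S2.5 Proof of Theorem 3

Each update lowers $Q\ge0$ by at least $\|b^{k+1}-b^k\|_2^2/4$. The states $x^k=(Xb^k,\bar b^k)$ are therefore bounded, and their increments tend to zero. For a state $x=(\mu,\beta)$, define

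$$
O(x)=\{j:X_j^{\mathsf T}(y-\mu)/n\in D(\beta_j)\}.
$$

Each condition $j\in O(x)$ is closed. Since $D(b_j)=D(\bar b_j)$, the coordinate just updated belongs to $O(x^k)$.

Choose an accumulation point $x^*=(\mu^*,\beta^*)$ for which $O=O(x^*)$ has the fewest elements, and suppose that $x^k\not\to x^*$. Take $\delta>0$ so small that $O(x)\subset O$ on the closed $\delta$-ball around $x^*$ and that the sequence leaves this ball infinitely often. By minimality, every accumulation point in the ball has $O(x)=O$.

There are then infinitely many disjoint runs of consecutive iterates, indexed by $l$, that stay in the ball and end just before an exit. We choose them so that their starting points tend to $x^*$. Within run $l$, only coordinates in $O$ are updated, so $o^l=\sum_{j\notin O}X_jb_j$ is constant.

Pass to a subsequence of runs such that, for every $B\subset O$, the vector $\Pi_Bo^l$ either converges to some $o_B$ or tends to infinity in norm. Here $\Pi_B$ is the projection of Section S2.2.

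Fix $s\in(0,\delta)$. Because the increments vanish, iterates from these runs accumulate at some $x=(\mu,\beta)$ with $\|x-x^*\|=s$. Outside $O$, the vector $\beta$ agrees with $\beta^*$. Let $B=\{j\in O:|\beta_j|=a\}$ and $K=O\setminus B$.

Along the approaching iterates, $b_K\to\beta_K$, so

$$
\Pi_Bo^l=\Pi_BXb-\Pi_BX_Kb_K
$$

has a finite limit. That limit must be $o_B$. Since $B\subset O(x)$, we have $X_B^{\mathsf T}(y-\mu)=0$, and hence

$$
y-\mu=\Pi_By-o_B-\Pi_BX_K\beta_K. \tag{S7}
$$

Because $K\subset O(x)$, Equation (S7) makes $\beta_K$ a stationary point for the design $\Pi_BX_K$ and response $\Pi_By-o_B$. Its coordinates lie below the cutoff, so Theorem 1 leaves finitely many possibilities for it. Each determines $\mu$.

There are also finitely many choices of $B$ and of the signs of $\beta_B$. Only finitely many states $x$ can therefore arise, whereas $s$ ranges over an interval. This contradiction proves that $x^k\to x^*$.

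Every coordinate is updated infinitely often, so $O(x^*)=\{1,\dots,p\}$. The distance from $b^k$ to the polyhedron $\{b:\bar b=\beta^*\}$ tends to zero, and the image of this polyhedron under $X$ is closed. It therefore contains a point $b^*$ with $Xb^*=\mu^*$, and this point is stationary. Under full column rank, $Xb^k\to Xb^*$ implies $b^k\to b^*$. ∎

### S2.6 Verification of Table 1

The Lambert row is Corollary 1(a).

MCP, SCAD, and the logarithmic, arctangent, and transformed-$L_1$ penalties are weakly convex. Each has an interval on which its derivative is rational and strictly decreasing, so Theorem 2 applies. Each can also be included in $F$ under (L1), so the proof of Corollary 1(d) gives the Poisson entries.

For MLCP, the transition is $t=\varepsilon(\zeta-1)$ and $P'(t)=(\lambda_M-w/\gamma)/(\varepsilon\zeta)$, with $\zeta=e^w$. Equation (S5) becomes

$$
dq_j\wedge db_j=\gamma^{-1}\,d\log\zeta_j\wedge dw_j .
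$$

The coefficient is positive, so the proofs of Theorem 1 and Corollary 1(a) apply unchanged.

For the exponential penalty $P(t)=\alpha(1-e^{-t/\sigma})$, take $t=-\sigma w$ and $P'(t)=\alpha\zeta/\sigma$. The coefficient in Equation (S5) is then $-\alpha\zeta_j$. When $N=0$, Lemma S1 applies to $-J$ and gives finiteness.

With a Poisson term the two signs conflict. A single zero count with covariate $-1/\sigma$ and exposure $\alpha$ has loss $\alpha e^{-b/\sigma}$. The penalized criterion then equals its minimum $\alpha$ for every $b\ge0$. ∎

## References

Améndola, C., Engström, A., and Haase, C. (2020). Maximum number of modes of Gaussian mixtures. *Information and Inference*, 9, 587–600.

Attouch, H., Bolte, J., and Svaiter, B. F. (2013). Convergence of descent methods for semi-algebraic and tame problems. *Mathematical Programming*, 137, 91–129.

Ax, J. (1971). On Schanuel's conjectures. *Annals of Mathematics*, 93, 252–268.

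Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Bolte, J., Daniilidis, A., Lewis, A., and Shiota, M. (2007). Clarke subgradients of stratifiable functions. *SIAM Journal on Optimization*, 18, 556–572.

Bottman, N., Cooper, Y., and Lerario, A. (2023). How regularization affects the geometry of loss functions. arXiv preprint.

Chen, X., Xu, F., and Ye, Y. (2010). Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. *SIAM Journal on Scientific Computing*, 32, 2832–2852.

Clarke, F. H. (1983). *Optimization and Nonsmooth Analysis*. Wiley.

Cox, G. (2020). Almost sure uniqueness of a global minimum without convexity. *Annals of Statistics*, 48, 584–606.

Drusvyatskiy, D., Ioffe, A. D., and Lewis, A. S. (2016). Generic minimizing behavior in semialgebraic optimization. *SIAM Journal on Optimization*, 26, 513–534.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96, 1348–1360.

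Gabrielov, A. and Vorobjov, N. (2004). Complexity of computations with Pfaffian and Noetherian functions. In *Normal Forms, Bifurcations and Finiteness Problems in Differential Equations*. Kluwer.

Khovanskii, A. G. (1991). *Fewnomials*. American Mathematical Society.

Miranda, R. (1995). *Algebraic Curves and Riemann Surfaces*. American Mathematical Society.

Schifano, E. D., Strawderman, R. L., and Wells, M. T. (2010). Majorization-minimization algorithms for nonsmoothly penalized objective functions. *Electronic Journal of Statistics*, 4, 1258–1299.

van den Dries, L. and Miller, C. (1994). On the real exponential field with restricted analytic functions. *Israel Journal of Mathematics*, 85, 19–56.

Yüzbaşı, B. (2026). The Lambert penalty: Logarithmic shrinkage for sparse regression. arXiv:2610.09627.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Annals of Statistics*, 38, 894–942.
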